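# Max-type memory worsens the complexity of a penalty SQP method for constrained multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case complexity of the penalty SQP methods of Ansary and Panda and of Rashidi and Khorram for inequality-constrained multiobjective problems. We assume Lipschitz gradients, bounded objectives with bounded gradients, and an initial penalty parameter of at most one. No constraint qualification is assumed. Both methods keep the penalty parameter $\rho$ while the predicted decrease along the direction $d$ is positive and at least $\tau(\rho)\|d\|^2$, and they stop when $\|d\|<\varepsilon$. Let $\tau(\rho)=\rho^a/2$ with $a>0$, let the prediction use all constraints, and let the problem constants be sufficiently large. We prove that the worst-case number of iterations is then $\Theta(\varepsilon^{-2-a})$ for monotone and average-type line searches, but $\Theta(N\varepsilon^{-2-2a})$ for the max-type line search with memory $1\le N\le1/\varepsilon$. For the test of Ansary and Panda, storing one earlier value thus raises the exponent from three to four. The lower bounds need only four variables and two constraints, and they also hold for the published active-set prediction. For the test of Rashidi and Khorram, where $\tau\equiv0$, there is no finite bound at any small fixed tolerance. A constant positive margin gives $O(N\varepsilon^{-2}\log(1/\varepsilon))$ iterations when all constraints are used.

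**AMS subject classifications (2020):** 90C29, 90C30, 90C55, 90C60.

**Keywords:** SQP method, Nonmonotone line search, Exact penalty function, Worst-case complexity, Lower bound.

## 1 Introduction

Descent methods for multiobjective optimization problems (MOPs) combine a common improving direction with a line search. The monotone Armijo rule is often replaced by the max-type rule of Grippo, Lampariello, and Lucidi [13] or by the average-type rule of Zhang and Hager [20]. Multiobjective versions of both are given in [14].

Existing complexity results suggest that this choice does not affect the dependence on the tolerance $\varepsilon$. For smooth unconstrained problems, Cartis, Sampaio, and Toint [7] proved an $O(\varepsilon^{-2})$ bound for the max-type rule. Grapiglia and Sachs [12] proved the same bound for rules with summable relaxation terms, which include the average-type rule. Pinheiro and Grapiglia [15] extended the latter result to MOPs with convex constraints, matching the monotone bound of [11]. Recently, Ding, Tran, and Vicente [9] showed that the exponent is also preserved in max-type direct search.

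With general constraints, the line search is applied to a penalty function whose parameter may degenerate. For single-objective problems, $O(\varepsilon^{-2})$ bounds are known for exact penalty and sequential quadratic programming (SQP) methods under regularity assumptions [6, 8, 10]. Weaker upper bounds are available without them [6, 10], such as the $O(\varepsilon^{-4})$ bound of Facchinei et al. [10]. These results concern other algorithms and do not compare monotone with nonmonotone rules.

Ansary and Panda [1] proposed a monotone penalty SQP method for constrained MOPs, called MOSQP. Rashidi and Khorram [16] obtained their method NMOSQP from it by shifting and rescaling the penalty function, weakening the test that triggers a penalty update, and using a max-type line search. A related method with an average-type line search appears in [17]. The analyses in [1, 16] are asymptotic and give no iteration bound.

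In this paper, we determine which bounds are possible. The penalty tests of [1] and [16] require a predicted decrease of at least $\tau(\rho)\|d\|^2$, with margins $\tau(\rho)=\rho/2$ and $\tau\equiv0$, respectively. Table 1 summarizes our results. The margin enters the complexity to the first power for monotone and average-type rules, and to the second power for the max-type rule.

Table 1: Worst-case iteration counts under assumptions (A1)–(A2) of Section 4, for a sufficiently large problem constant, $\rho_0\le1$, small $\varepsilon$, and $1\le N\le1/\varepsilon$.

| Margin $\tau(\rho)$ | Monotone or average-type | Max-type, memory $N$ |
|---|---|---|
| positive constant | $\Omega(\varepsilon^{-2})$, $O(\varepsilon^{-2}\log\frac1\varepsilon)$ | $\Omega(N\varepsilon^{-2})$, $O(N\varepsilon^{-2}\log\frac1\varepsilon)$ |
| $\rho^a/2$, $a>0$ | $\Theta(\varepsilon^{-2-a})$ | $\Theta(N\varepsilon^{-2-2a})$ |
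| $\rho/2$, as in [1] | $\Theta(\varepsilon^{-3})$ | $\Theta(N\varepsilon^{-4})$ |
| $0$, as in [16] | unbounded | unbounded |

The lower bounds hold whether the predicted decrease uses only the most violated constraints, as in [1, 16], or all constraints. The upper bounds require the second choice. The two choices coincide when there is one constraint. Proposition 1 shows that neither this requirement nor the positivity of the margin can be dropped, even if one only asks for convergence.

We know of no earlier published result in which the max-type rule has a strictly worse exponent than the monotone rule for a penalty SQP method on nonconvex problems. Our upper bounds use the window argument of [7, 13] and the summability argument of [12, 15]. Our examples are built by prescribing a run and then interpolating, as in Cartis, Gould, and Toint [5]. The new ingredient is a cycle in which the max-type rule lets the constraint violation rise again at almost no cost in the penalty function.

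Section 2 fixes the notation, and Section 3 describes the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains concluding remarks.

## 2 Preliminaries

We consider the problem
$$\min\ (f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,p, \tag{1}$$
with continuously differentiable functions on $\mathbb R^n$. The violation measure and the shifted penalty functions [3, 16] are
$$v(x)=\max\{0,g_1(x),\dots,g_p(x)\},\qquad \psi^i_\rho(x)=\rho\,(f_i(x)-\underline f_i)+v(x),$$
where $\underline f_i$ is a lower bound for $f_i$. The predicted changes along a direction $d$ are
$$v^*(x;d)=\max\{0,\ g_j(x)+\nabla g_j(x)^Td\mid 1\le j\le p\}-v(x), \tag{2}$$
$$\chi^i_\rho(x;d)=\rho\nabla f_i(x)^Td+v^*(x;d). \tag{3}$$
We call (2) the *full model*. The *active-set model* of [1, 16] restricts (2) to the indices with $g_j(x)=v(x)$.

We use the following interpolation theorem of Wells [19]; see also [2, Theorem 3.4].

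**Theorem 1.** Let $Y\subset\mathbb R^n$, $V:Y\to\mathbb R$, $G:Y\to\mathbb R^n$, and $\Lambda>0$. Suppose that, for all $x,x'\in Y$,
$$\Big|V(x')-V(x)-\tfrac12(G(x)+G(x'))^T(x'-x)\Big|\le\frac\Lambda4\|x'-x\|^2-\frac{\|G(x')-G(x)\|^2}{4\Lambda}. \tag{4}$$
Then there is a function $g$ on $\mathbb R^n$ with $\Lambda$-Lipschitz gradient such that $g=V$ and $\nabla g=G$ on $Y$.

**Remark 1.** If $Y$ is finite, then $g$ can be chosen of class $C^\infty$ with $(\Lambda+1)$-Lipschitz gradient. Indeed, mollification preserves the Lipschitz constant and makes arbitrarily small errors in the data on $Y$. These errors are removed by adding small affine functions multiplied by fixed cutoff functions with disjoint supports.

## 3 Description of the algorithm

At $x_k$, let $(z_k,d_k)$ solve the subproblem used in [1, 16], which is of Topkis–Veinott type [18]:
$$\min_{z,d}\ z+\tfrac12\|d\|^2\quad\text{s.t.}\quad\nabla f_i(x_k)^Td\le z,\quad g_j(x_k)+\nabla g_j(x_k)^Td\le z\quad\text{for all }i,j. \tag{5}$$
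If $d_k=0$, then $x_k$ is a Fritz John point of (1) or an infeasible stationary point of $v$. We write
$$v_k=v(x_k),\qquad v_k^*=v^*(x_k;d_k),\qquad q_k=\max_i\nabla f_i(x_k)^Td_k.$$

**Lemma 1.** We have $z_k\le v_k-\|d_k\|^2$. Moreover, for either model:

(i) If $z_k\le0$ and $0<\rho\le1$, then $v_k^*=-v_k$ and $\chi^i_\rho(x_k;d_k)\le-\max\{v_k,\rho\|d_k\|^2\}$ for all $i$.

(ii) If $z_k>0$, then $v_k^*\le-\|d_k\|^2$.

*Proof.* The multipliers $\lambda_i,\mu_j\ge0$ of (5) sum to one, and $d_k=-\sum_i\lambda_i\nabla f_i(x_k)-\sum_j\mu_j\nabla g_j(x_k)$. Complementarity gives
$$z_k=\sum_j\mu_jg_j(x_k)-\|d_k\|^2\le v_k-\|d_k\|^2.$$
If $z_k\le0$, the maximum in (2) is zero, so $\chi^i_\rho(x_k;d_k)\le\rho z_k-v_k$. This is at most $-v_k$, and also at most $\rho(v_k-\|d_k\|^2)-v_k\le-\rho\|d_k\|^2$. If $z_k>0$, then $v_k^*\le z_k-v_k\le-\|d_k\|^2$. □

A *margin* is a nondecreasing function $\tau:(0,1]\to[0,1/2]$. We say that $\rho$ *passes the test* at iteration $k$ if
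$$\chi^i_\rho(x_k;d_k)<0\quad\text{and}\quad\chi^i_\rho(x_k;d_k)\le-\tau(\rho)\|d_k\|^2,\qquad i=1,\dots,m. \tag{6}$$
If $z_k>0$ and $\rho_k$ fails the test, then $\rho_{k+1}$ is computed by a fixed rule from $\rho_k$, $v_k^*$, $\|d_k\|$, and $q_k$. We only require that, for a constant $\kappa\in(0,1)$,
$$\rho_{k+1}\text{ passes the test},\qquad \kappa\|d_k\|^2/q_k\le\rho_{k+1}\le\rho_k. \tag{7}$$

**Example 1.** Let $\rho_k\le1$ and $z_k>0$. By Lemma 1(ii), failure of (6) implies $q_k\ge\rho_kq_k\ge\frac12\|d_k\|^2$. It follows that both published updates satisfy (7).

1. NMOSQP uses $\tau\equiv0$ and
$$\rho_{k+1}=\min\{\theta_\rho\rho_k,\ (-v_k^*-\tfrac12\|d_k\|^2)/q_k\},\qquad\theta_\rho\in(0,1).$$
This is [16, (6)], with the inner minimum read over the indices with $\nabla f_i(x_k)^Td_k>0$, as positivity of $\rho_{k+1}$ requires. The update satisfies (7) with $\kappa=\theta_\rho/2$, and it does so for every margin.

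2. MOSQP, whose penalty parameter is $1/\rho$, uses $\tau(\rho)=\rho/2$ and
$$\rho_{k+1}=\min\{\rho_k/2,\ -v_k^*/(q_k+\tfrac12\|d_k\|^2)\}.$$
This update satisfies (7) with $\kappa=1/4$.

By Lemma 1(i), neither method changes $\rho_k$ when $z_k\le0$.

### 3.1 Nonmonotone line search

A step length $\theta$ is accepted if
$$\psi^i_{\rho_{k+1}}(x_k+\theta d_k)\le R_k^i+\gamma\theta\chi^i_{\rho_{k+1}}(x_k;d_k),\qquad i=1,\dots,m. \tag{8}$$
The *max-type rule* with memory $N\ge1$ uses the reference values
$$R_k^i=\max_{0\le j\le\min\{k,N\}}\psi^i_{\rho_{k-j}}(x_{k-j}). \tag{9}$$
This is the rule of [16] with its longest admissible window. An *average-type rule* with weight $\eta\in[0,1)$ is any rule satisfying
$$R_k^i\ge\psi^i_{\rho_{k+1}}(x_k),\qquad R_0^i\le\psi^i_{\rho_0}(x_0),\qquad R^i_{k+1}\le\eta R_k^i+(1-\eta)\psi^i_{\rho_{k+1}}(x_{k+1}). \tag{10}$$
This class contains the rule of [20] when its averaging parameters are at most $\eta$. It also contains the monotone rule $R_k^i=\psi^i_{\rho_{k+1}}(x_k)$ of [1], with $\eta=0$. When $f_i\ge\underline f_i$, the first inequality in (10) also holds for (9), because $\rho_k$ is nonincreasing.

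### 3.2 The penalty SQP algorithm

1. Choose $x_0$, constants $r,\gamma\in(0,1)$, $\rho_0\in(0,1]$, and $\varepsilon>0$. Set $k:=0$.
2. Compute $(z_k,d_k)$ from (5).
3. If $\|d_k\|<\varepsilon$, stop.
4. If $z_k\le0$ or $\rho_k$ passes the test, set $\rho_{k+1}=\rho_k$. Otherwise, apply the update (7).
5. Let $\theta_k$ be the largest of $1,r,r^2,\dots$ that satisfies (8).
6. Set $x_{k+1}=x_k+\theta_kd_k$, increase $k$ by one, and return to Step 2.

We denote by $K$ the index at which the algorithm stops, with $K=\infty$ if it never does.

## 4 Complexity analysis

### 4.1 Assumptions

For $M\ge1$, let $\mathcal P(M)$ be the class of problems and starting points with the following properties.

- **(A1)** The gradients of all $f_i$ and $g_j$ are $M$-Lipschitz on $\mathbb R^n$.
- **(A2)** We have $0\le f_i-\underline f_i\le M$ and $\|\nabla f_i\|\le M$ on $\mathbb R^n$ for all $i$, and $v(x_0)\le M$.

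Throughout this section, the problem belongs to $\mathcal P(M)$, the full model is used, $\tau$ is positive on $(0,1]$, and $\varepsilon\le\min\{\rho_0,1/2\}$. Put
$$\theta_*=r(1-\gamma)/M,\qquad\underline\tau=\tau(\kappa\varepsilon/M).$$
Constants $C,C_1,C_2,\dots$ depend only on $M,r,\gamma,\kappa,\eta$, and $\tau(1/M)$.

### 4.2 Upper bounds

**Lemma 2.** For every $k<K$, we have $\rho_{k+1}\ge\kappa\varepsilon/M$. Moreover, $\theta_k\ge\theta_*$ if $z_k\le0$, and $\theta_k\ge\theta_*\underline\tau$ if $z_k>0$.

*Proof.* The first claim follows from $\rho_0\ge\varepsilon$, from (7), and from $q_k\le M\|d_k\|$. Write $\rho=\rho_{k+1}$ and $\chi^i=\chi^i_\rho(x_k;d_k)$. For $\theta\in[0,1]$, (A1) gives
$$g_j(x_k+\theta d_k)\le(1-\theta)g_j(x_k)+\theta\big(g_j(x_k)+\nabla g_j(x_k)^Td_k\big)+\tfrac M2\theta^2\|d_k\|^2. \tag{11}$$
Since (2) contains every constraint, it follows that
$$v(x_k+\theta d_k)\le v_k+\theta v_k^*+\tfrac M2\theta^2\|d_k\|^2. \tag{12}$$

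Let $z_k>0$. Then $\chi^i\le-\underline\tau\|d_k\|^2$. By (A1), (12), and $\rho\le1$,
$$\psi^i_\rho(x_k+\theta d_k)\le\psi^i_\rho(x_k)+\theta\chi^i+M\theta^2|\chi^i|/\underline\tau.$$
Thus (8) holds for all $\theta\le(1-\gamma)\underline\tau/M$.

Let $z_k\le0$ and $\theta\le1/M$. Since $\|d_k\|^2\le v_k-z_k$, the right-hand side of (11) is at most
$$(1-\theta)v_k+\theta z_k+\tfrac M2\theta^2(v_k-z_k)\le(1-\theta)v_k+\tfrac M2\theta^2v_k.$$
The last expression is nonnegative, so it bounds $v(x_k+\theta d_k)$. Lemma 1(i) now gives
$$\psi^i_\rho(x_k+\theta d_k)-\psi^i_\rho(x_k)\le\theta\chi^i+\tfrac M2\theta^2(\rho\|d_k\|^2+v_k)\le\theta\chi^i+M\theta^2|\chi^i|.$$
Thus (8) holds for all $\theta\le(1-\gamma)/M$. In both cases, backtracking loses at most a factor $r$. □

It suffices to follow the first objective. Put
$$R_k=R_k^1,\qquad P_k=\psi^1_{\rho_k}(x_k),\qquad\chi_k=\chi^1_{\rho_{k+1}}(x_k;d_k),\qquad E_k=R_k-P_{k+1}.$$
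By (8), $E_k\ge\gamma\theta_k|\chi_k|$. Hence, under either (9) or (10), $R_k$ is nonincreasing and $0\le P_{k+1}\le R_k\le2M$.

**Lemma 3.** For every $k<K$,
$$E_k\ge\gamma\theta_*\underline\tau^2\varepsilon^2\quad\text{if }z_k>0,\qquad E_k\ge\varepsilon^2(R_k+\varepsilon)/C_1\quad\text{if }z_k\le0.$$

*Proof.* The first estimate follows from (6) and Lemma 2. Let $z_k\le0$ and $\rho=\rho_{k+1}$. By (12) and $\varepsilon\le M\rho/\kappa$,
$$R_k+\varepsilon=E_k+P_{k+1}+\varepsilon\le E_k+M(1+1/\kappa)\rho+v_k+\tfrac M2\theta_k\|d_k\|^2.$$
Lemmas 1(i) and 2 give
$$\rho\le\frac{E_k}{\gamma\theta_*\varepsilon^2},\qquad v_k\le\frac{E_k}{\gamma\theta_*},\qquad\theta_k\|d_k\|^2\le\frac{E_k}{\gamma\rho}\le\frac{ME_k}{\gamma\kappa\varepsilon}.$$
Substituting these bounds proves the second estimate. □

The next lemma separates the two kinds of line search. Under an average-type rule, the total increase of the violation is controlled by the decrease of the reference value.

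**Lemma 4.** Under an average-type rule, for every $T<K$,
$$\sum_{k<T,\ z_k>0}\theta_k\|d_k\|^2\le C_2.$$

*Proof.* By (10),
$$R_k-R_{k+1}\ge(1-\eta)E_k, \tag{13}$$
so $\sum_{k<T}E_k\le2M/(1-\eta)$. Let $\sigma_k=R_k-\psi^1_{\rho_{k+1}}(x_k)\ge0$. From (10) and (A2),
$$\sigma_0\le M(\rho_0-\rho_1),\qquad\sigma_{k+1}\le\eta E_k+M(\rho_{k+1}-\rho_{k+2}).$$
Therefore $\sum_{k<T}\sigma_k\le M+2M/(1-\eta)$.

Fix $k<T$ and write $\rho=\rho_{k+1}$. By definition,
$$\rho\,(f_1(x_{k+1})-f_1(x_k))+v_{k+1}-v_k=\sigma_k-E_k.$$
By (A1) and (3), the first term is at least $\theta_k(\chi_k-v_k^*)-\frac12\rho M\theta_k\|d_k\|^2$. Hence
$$v_{k+1}-v_k\le\sigma_k+E_k/\gamma+\theta_kv_k^*+\tfrac12\rho M\theta_k\|d_k\|^2. \tag{14}$$
We bound the last term in three cases.

- If $z_k\le0$, it is at most $ME_k/(2\gamma)$, by Lemma 1(i).
- If $z_k>0$ and $\rho>1/M$, it is at most $ME_k/(2\gamma\tau(1/M))$, by (6).
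- If $z_k>0$ and $\rho\le1/M$, it is at most $\frac12\theta_k\|d_k\|^2$.

Also, $v_k^*\le0$ always, and $v_k^*\le-\|d_k\|^2$ if $z_k>0$. Summing (14) yields
$$\frac12\sum_{k<T,\ z_k>0}\theta_k\|d_k\|^2\le v_0+\sum_{k<T}(\sigma_k+C_3E_k),$$
and the right-hand side is bounded by a constant. □

**Theorem 2.** Under the assumptions of subsection 4.1,
$$K\le C\varepsilon^{-2}\big(\underline\tau^{-1}+\log(1/\varepsilon)\big)$$
for every average-type rule, and
$$K\le C(N+1)\varepsilon^{-2}\big(\underline\tau^{-2}+\log(1/\varepsilon)\big)$$
for the max-type rule.

*Proof.* (i) Average-type rule. Let $T<K$. By Lemmas 2 and 4, at most $C_2/(\theta_*\underline\tau\varepsilon^2)$ indices $k<T$ have $z_k>0$. If $z_k\le0$, then (13) and Lemma 3 give
$$\log(R_k+\varepsilon)-\log(R_{k+1}+\varepsilon)\ge\frac{R_k-R_{k+1}}{R_k+\varepsilon}\ge\frac{(1-\eta)\varepsilon^2}{C_1}.$$
The sequence $\log(R_k+\varepsilon)$ is nonincreasing, and its total decrease is at most $\log(1+2M/\varepsilon)$. This bounds the number of remaining indices.

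(ii) Max-type rule. Define the increasing function
$$\Phi(s)=\frac{s}{\gamma\theta_*\underline\tau^2\varepsilon^2}+\frac{C_1}{\varepsilon^2}\log(s+\varepsilon),\qquad s\ge0.$$
In both cases of Lemma 3, $\Phi(P_{k+1})\le\Phi(R_k)-1$. If $k+N+1\le K$, then $R_{k+N+1}=\max_{k\le j\le k+N}P_{j+1}$. Since $R_j\le R_k$ for $j\ge k$, we obtain $\Phi(R_{k+N+1})\le\Phi(R_k)-1$. Therefore $K$ is finite and $\lfloor K/(N+1)\rfloor\le\Phi(2M)-\Phi(0)$. □

## 5 Worst-case examples

In this section, either model may be used, the margin may vanish, and $m\ge1$ is arbitrary. In subsections 5.1 and 5.2, we take $\varepsilon$ below a threshold that depends only on $r,\kappa,\rho_0$, and $\eta$.

### 5.1 Prescribing a run

At every iterate of our examples, we will have $z_k>0$ and
$$\nabla f_i(x_k)^Td_k=\alpha_k\varepsilon\ \text{ for all } i,\qquad -v_k^*=\|d_k\|^2=(2+\alpha_k^2)\varepsilon^2, \tag{15}$$
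for a number $\alpha_k$ that we call the *slope*.

Take $\alpha_0=\kappa/2$. For $\varepsilon<\kappa\rho_0/6$, the data (15) give $\chi^i_{\rho_0}(x_0;d_0)>0$, so an update occurs. Its output $\rho:=\rho_1$ depends only on these data, and is therefore known before the problem is constructed. By (7),
$$4\varepsilon\le\rho\le6\varepsilon/\kappa. \tag{16}$$
With this parameter, (15) gives $\chi^i_\rho(x_k;d_k)=-D(\alpha_k)$, where
$$D(\alpha)=(2+\alpha^2)\varepsilon^2-\rho\alpha\varepsilon.$$
In particular, $0<D(\alpha_0)\le3\varepsilon^2$.

Fix $t\in(0,1/2]$ with $t\ge\tau(6\varepsilon/\kappa)$. The function $D(\alpha)-t(2+\alpha^2)\varepsilon^2$ is positive at $0$ and, by (16), negative at $1$. Hence there is $\bar\alpha\in(0,1)$ such that
$$\omega:=D(\bar\alpha)=t(2+\bar\alpha^2)\varepsilon^2\le3t\varepsilon^2. \tag{17}$$
For every $\beta>0$, we also have
$$\omega<(2+\beta^2)\varepsilon^2\le D(-\beta)\le(2+\beta^2+6\beta/\kappa)\varepsilon^2. \tag{18}$$
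Thus $\rho$ passes the test at every iterate whose slope is $\bar\alpha$ or negative.

**Definition 1.** Let $b\ge1$ and $T\ge2$. A *$b$-schedule* consists of step lengths $\theta_k\in\{1,r,r^2,\dots\}$ and slopes $\alpha_k$ for $0\le k<T$, together with levels $W_0,\dots,W_T$. Here $\alpha_0=\kappa/2$, and $\alpha_k\in\{\bar\alpha\}\cup[-b,0)$ for $k\ge1$. With $u_k=\varepsilon\sum_{j<k}\theta_j\alpha_j$, we require:

- **(S1)** $\theta_{k+1}\le\theta_k/r$, and $\alpha_{k+1}=\alpha_k$ unless $\theta_k=1$;
- **(S2)** $|u_k|\le b$ and $1\le W_k\le2$;
- **(S3)** $D(\alpha_k)\le b\theta_k\varepsilon^2$ and $|W_{k+1}-W_k|\le b\theta_k^2\varepsilon^2$.

In the following construction, the first constraint determines the directions. The second rejects every step that is longer than scheduled.

**Lemma 5.** There is $M_0=M_0(b,r)$ such that the following holds for all $\varepsilon$ below a threshold depending only on $b,r,\kappa,\rho_0$. For every $b$-schedule, there are a $C^\infty$ problem in $\mathcal P(M_0)$, with $n=4$, $p=2$, and a strictly feasible point, and points $x_0,\dots,x_T$ such that:

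(i) at each $x_k$, we have $z_k>0$, (15) holds for both models, and $\nabla g_j(x_k)^Td_k<0$ for $j=1,2$;

(ii) $x_{k+1}=x_k+\theta_kd_k$ and $\psi^i_\rho(x_k)=W_k$;

(iii) $\psi^i_\rho(x_k+\theta d_k)>W_k+b\theta_k^2\varepsilon^2$ whenever $k<T$ and $\theta_k/r\le\theta\le1$.

*Proof.* Set $\theta_T=\theta_{T-1}$, $\alpha_T=\alpha_{T-1}$, and $s_k=\theta_k\varepsilon$. Write $x=(y,u,w)\in\mathbb R^2\times\mathbb R\times\mathbb R$.

*The points.* Place $y_0,\dots,y_{T+1}$ consecutively on the unit circle, moving counterclockwise along the shorter arcs, with $\|y_{k+1}-y_k\|=s_k$. Define
$$e_k=\frac{y_{k+1}-y_k}{s_k},\qquad w_k=\sum_{j<k}s_j,\qquad x_k=(y_k,u_k,w_k),\qquad d_k=\varepsilon(e_k,\alpha_k,1).$$
Then $x_{k+1}=x_k+\theta_kd_k$, $\|d_k\|\le2b\varepsilon$, and $y_k^Te_k=-s_k/2$. The angle between $e_k$ and $e_{k+1}$ is
$$\arcsin(s_k/2)+\arcsin(s_{k+1}/2)\le s_k+s_{k+1}\le2s_k/r.$$
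By (S1), $\varepsilon|\alpha_{k+1}-\alpha_k|\le2bs_k$. For $\varepsilon\le r$, we conclude that
$$\|d_{k+1}-d_k\|\le4bs_k. \tag{19}$$

*The objectives.* Choose a $C^\infty$ function $\varphi:\mathbb R\to[0,6b]$ with $|\varphi'|,|\varphi''|\le1$, $\varphi(-4b)=0$, and $\varphi(u)=u+3b$ on $[-2b,2b]$. Set $f_i(x)=\varphi(u)$ and $\underline f_i=0$ for all $i$.

*The first constraint.* Prescribe at $x_k$ the value $V_k=W_k-\rho\varphi(u_k)$ and the gradient $G_k=-d_k$. For small $\varepsilon$, (16) and (S2) give $1/2\le V_k\le2$. By (S3),
$$|V_{k+1}-V_k-G_k^T(x_{k+1}-x_k)|=|W_{k+1}-W_k+\theta_kD(\alpha_k)|\le2bs_k^2.$$
Let $k<l$, $S=w_l-w_k$, and $\bar G=(G_k+G_l)/2$. Then $S\le\|x_l-x_k\|$. By (19), $\|G_l-G_k\|\le4bS$, and $\|G_j-\bar G\|\le4bS$ for $k\le j\le l$. Summing over the steps from $k$ to $l$ gives
$$|V_l-V_k-\bar G^T(x_l-x_k)|\le\sum_{j=k}^{l-1}\big(2bs_j^2+4bS\cdot2bs_j\big)\le10b^2S^2.$$
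Hence (4) holds with $\Lambda=44b^2$.

Add the point $\hat x=(y_0,-4b,\hat w)$, with value $-1$ and gradient $0$. Condition (4) remains true for large $\hat w$, since its right-hand side grows quadratically in $\hat w$ and its left-hand side at most linearly. Theorem 1 and Remark 1 give a $C^\infty$ interpolant $g_1$ with $45b^2$-Lipschitz gradient.

*The second constraint.* Define
$$g_2(x)=g_1(x)+\Gamma(\|y\|^2-1),\qquad\Gamma=\frac{90b^4+2b}{1-r}.$$
The problem belongs to $\mathcal P(M_0)$ with $M_0=45b^2+2\Gamma$. The point $\hat x$ is strictly feasible and $f_i(\hat x)=0$. Thus $\underline f_i$ is also the infimum of $f_i$ over the feasible set, as in [16]. Both constraints equal $V_k$ at $x_k$, which proves (ii).

Put $z_k=V_k-\|d_k\|^2$. For small $\varepsilon$, we have $z_k\ge1/4\ge\alpha_k\varepsilon=\nabla f_i(x_k)^Td_k$. Moreover,
$$\nabla g_1(x_k)^Td_k=-\|d_k\|^2,\qquad\nabla g_2(x_k)^Td_k=-\|d_k\|^2-\Gamma\varepsilon s_k.$$
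Therefore $(z_k,d_k)$ satisfies the optimality conditions of (5), with multiplier one on $g_1$ and all other multipliers zero. Both constraints attain $v(x_k)$, so the two models agree. This proves (i).

Finally, let $\theta_k/r\le\theta\le1$ and $s=\theta\varepsilon$. Then
$$\|y_k+se_k\|^2-1=s(s-s_k)\ge(1-r)s^2.$$
The function $\varphi$ is affine along the step, and $\theta D(\alpha_k)\le bs^2$ by (S3). Using $v\ge g_2$ and Taylor's inequality for $g_1$, we obtain
$$\psi^i_\rho(x_k+\theta d_k)\ge W_k-\theta D(\alpha_k)-90b^4s^2+\Gamma(1-r)s^2\ge W_k+bs^2.$$
Since $s>s_k$, this proves (iii). □

Suppose that the algorithm has followed a schedule up to $x_k$. Then $\rho_{k+1}=\rho$. By Lemma 5, the next iterate is $x_{k+1}$ provided that, for all $i$,
$$W_{k+1}\le R_k^i-\theta_kD(\alpha_k), \tag{20}$$
$$R_k^i\le W_k+b\theta_k^2\varepsilon^2\quad\text{if }\theta_k<1. \tag{21}$$
Indeed, (20) makes $\theta_k$ acceptable for every $\gamma\in(0,1)$, and (21) excludes all longer trial steps. By induction on $k$, it suffices to check these two conditions along the schedule.

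### 5.2 Lower bounds

**Theorem 3.** Fix an update satisfying (7), a margin, either model, and a line search rule (9) or (10). There are $M_0,c>0$, depending only on $r,\kappa,\eta$, and $\varepsilon_0>0$, depending also on $\rho_0$, with the following property. Let $\varepsilon\le\varepsilon_0$, and let $t\in(0,1/2]$ satisfy $t\ge\tau(6\varepsilon/\kappa)$. Then there is a feasible $C^\infty$ problem in $\mathcal P(M_0)$, with $n=4$ and $p=2$, on which:

(i) $K\ge c(N+1)t^{-2}\varepsilon^{-2}$, for the max-type rule with $1\le N\le1/\varepsilon$;

(ii) $K\ge c\,t^{-1}\varepsilon^{-2}$, for an average-type rule.

In each case, at least the stated number of iterations use more than $\log(1/t)/\log(1/r)$ trial points each.

*Proof.* Let $J\ge0$ be the largest integer with $r^J\ge t$. Put $\vartheta=r^J$ and $B=\lceil1/\vartheta\rceil$. Then
$$\omega\le3\vartheta\varepsilon^2,\qquad B\vartheta\le2,\qquad B\ge r/t. \tag{22}$$
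A step of length $\vartheta$ uses $J+1>\log(1/t)/\log(1/r)$ trial points. We count only such steps.

**(i) Max-type rule.** Start with $W_0=2$, $\theta_0=1$, and $W_1=W_0-D(\alpha_0)$. Then repeat the following cycle $Q=\lfloor(1-r)/(24t\varepsilon^2)\rfloor$ times. Here $W$ denotes the level at the start of the cycle.

(a) Take $N$ unit steps with slope $-\beta$, each ending at level $W-D(-\beta)$.

(b) Take one unit step with slope $\bar\alpha$, ending at level $W-\omega$.

(c) Take $B$ blocks of $N+1$ steps of length $\vartheta$ with slope $\bar\alpha$. In a block that starts at level $W'$, every step ends at level $W'-\vartheta\omega$.

(d) Take steps of lengths $r^J,r^{J-1},\dots,1$ with slope $\bar\alpha$, and let $W_{k+1}=W_k-\theta_k\omega$.

We choose $\beta$ so that $u$ returns to its initial value after each cycle:
$$\beta=\frac{\bar\alpha}{N}\Big(1+(N+1)B\vartheta+\sum_{j=0}^Jr^j\Big)\le\beta_0:=\frac6{1-r}.$$
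Let $b=2+\beta_0^2+6\beta_0/\kappa$.

We first check that this is a $b$-schedule. Step lengths increase only in (d), by the factor $1/r$. The slope changes only after a unit step. Hence (S1) holds. Condition (S3) follows from (18) and (22); in particular, the rise in (b) is $D(-\beta)-\omega\in(0,b\varepsilon^2]$.

For $k\ge1$, we have $u_k\in[u_1-N\beta\varepsilon,u_1]$, and so $|u_k|\le\beta_0\le b$. One cycle lowers the level by
$$\omega\Big(1+B\vartheta+\sum_{j=0}^Jr^j\Big)\le\frac{12t\varepsilon^2}{1-r}.$$
Consequently, $2\ge W_k\ge2-3\varepsilon^2-\frac12-b\varepsilon^2\ge1$ for small $\varepsilon$. This proves (S2).

Next we check (20). For $k\ge1$, the value stored at $x_k$ is $W_k$. The starting point of a cycle stays in the window during the $N+1$ steps of (a) and (b), so $R_k^i\ge W$ there. Likewise, $R_k^i\ge W'$ throughout a block of (c). For the first step and in (d), we use $R_k^i\ge W_k$. In every case, (20) follows.

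It remains to check (21). At the end of (b), the window consists of the $N$ endpoints of (a) and the current point. By (18), the current level is the largest of their levels. Hence $R_k^i=W'$ throughout the first block of (c). At the end of each block, all levels in the window are equal, so the same holds in every later block. Thus, in (c),
$$R_k^i-W_k\le\vartheta\omega\le3\vartheta^2\varepsilon^2.$$
In (d), $R_k^i$ is at most the level at the start of (d). Summing the preceding step lengths in (d) gives
$$R_k^i-W_k\le\frac{\theta_k\omega}{1-r}\le\frac{3\theta_k^2\varepsilon^2}{1-r}\le b\theta_k^2\varepsilon^2.$$
The algorithm therefore follows the schedule. For small $\varepsilon$, the total number of steps in (c) is
$$QB(N+1)\ge\frac{r(1-r)}{48}\,\frac{N+1}{t^2\varepsilon^2}.$$

**(ii) Average-type rule.** Choose an integer $H\ge1$ with $\eta^H<r^2$. Then
$$Z=1+\sum_{l\ge1}\eta^l\,r^{-2\lceil l/H\rceil}<\infty.$$
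Let $W_0=2$, and let $W_{k+1}=W_k-\theta_kD(\alpha_k)$ at every step. Start with $n_0=\lceil1/\varepsilon\rceil$ unit steps, the first with slope $\alpha_0$ and the others with slope $\bar\alpha$. Then repeat the following cycle $Q$ times.

(a) Take one unit step with slope $-\beta$.

(b) Take $H$ steps of each length $1,r,\dots,r^J$, in this order.

(c) Take $B$ steps of length $\vartheta$.

(d) Take steps of lengths $r^J,r^{J-1},\dots,1$.

The slope in (b)–(d) is $\bar\alpha$. Let $\beta$ be $\bar\alpha$ times the sum of the step lengths in (b)–(d). Then $u$ returns to its initial value after each cycle, and $\beta\le\beta_0:=2+(H+1)/(1-r)$. Put
$$b_1=2+\beta_0^2+6\beta_0/\kappa,\qquad b=(1+b_1)Z,\qquad Q=\lfloor1/(4b_1\varepsilon^2)\rfloor.$$

Condition (S1) holds as before. By (18) and (22), $D(\alpha_k)\le b_1\theta_k\varepsilon^2$, which gives (S3). The initial steps lower the level by at most $6\varepsilon$. Each cycle lowers it by at most $b_1\varepsilon^2+\beta_0\omega\le2b_1\varepsilon^2$. Also, $|u_k|\le\beta_0\le b$. Hence (S2) holds for small $\varepsilon$.

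Condition (20) follows from $R_k^i\ge W_k$. To prove (21), put $\sigma_k=R_k^i-W_k$. By (10), $\sigma_0\le\varphi(0)=3b$ and $\sigma_{k+1}\le\eta(\sigma_k+b_1\theta_k^2\varepsilon^2)$. Therefore
$$\sigma_k\le3b\eta^k+b_1\varepsilon^2\sum_{l=1}^k\eta^l\theta_{k-l}^2.$$
Every decrease of the step length is by the factor $r$, and such decreases are at least $H$ steps apart. Thus $\theta_{k-l}\le r^{-\lceil l/H\rceil}\theta_k$, and the sum is at most $Z\theta_k^2$.

If $\theta_k<1$, then $k>n_0$. For small $\varepsilon$, we have $3b\eta^{n_0}\le\varepsilon^2$. Since $\theta_{n_0}=1$,
$$3b\eta^k\le\varepsilon^2\eta^{k-n_0}\theta_{n_0}^2\le Z\theta_k^2\varepsilon^2.$$
Hence $\sigma_k\le b\theta_k^2\varepsilon^2$, which is (21). For small $\varepsilon$, the total number of steps in (c) is $QB\ge r/(8b_1t\varepsilon^2)$. □

**Remark 2.** In part (i), step (b) is the only step that increases the penalty functions. It undoes almost all of the decrease obtained in (a). A cycle therefore costs $O(t\varepsilon^2)$, whereas in part (ii) it costs a quantity of order $\varepsilon^2$. This is the source of the second factor $1/t$.

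**Remark 3.** By Lemma 5(i), the Mangasarian–Fromovitz constraint qualification (MFCQ), in the form used in [1, 16], holds at every scheduled iterate. It does not hold uniformly in $\varepsilon$. The objectives were taken equal only for simplicity, since the scheduled run is unaffected by changes to them away from the search segments.

Let $\mathcal K(\varepsilon)$ be the supremum of $K$ over $\mathcal P(M)$. We can now state the main result.

**Theorem 4.** Let $M\ge M_0$, let $\varepsilon$ be sufficiently small, and let $1\le N\le1/\varepsilon$ in the max-type rule. The constants below are independent of $\varepsilon$ and $N$.

(i) Let $\tau(\rho)=\rho^a/2$ with $a>0$, and use the full model. Then
$$\mathcal K(\varepsilon)=\begin{cases}\Theta(\varepsilon^{-2-a})&\text{for monotone and average-type rules},\\ \Theta(N\varepsilon^{-2-2a})&\text{for the max-type rule}.\end{cases}$$
The worst-case number of trial points is $\Theta(\mathcal K(\varepsilon)\log(1/\varepsilon))$.

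(ii) Let $\tau$ be a positive constant, and use the full model. For the max-type rule, $\mathcal K(\varepsilon)$ is $\Omega(N\varepsilon^{-2})$ and $O(N\varepsilon^{-2}\log(1/\varepsilon))$. For average-type rules, the same bounds hold without the factor $N$.

(iii) Let $\tau\equiv0$. Then $\mathcal K(\varepsilon)=\infty$ for both models and both kinds of rule. In particular, this holds for NMOSQP.

The lower bounds in (i) and (ii) also hold for the active-set model.

*Proof.* For (i) and (ii), combine Theorem 2 with Theorem 3 for $t=\tau(6\varepsilon/\kappa)$. In (i), both $t$ and $\underline\tau$ are of order $\varepsilon^a$. Lemma 2 bounds the number of trial points per iteration by $O(\log(1/\varepsilon))$, and the last assertion of Theorem 3 gives the matching lower bound. For (iii), fix $\varepsilon\le\varepsilon_0$ and let $t\downarrow0$ in Theorem 3, whose constants do not depend on $t$. □

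### 5.3 Two examples of nonconvergence

Theorem 2 uses the full model and a positive margin. Without either one, even convergence can fail.

**Proposition 1.** Let $\varepsilon\le1$, and use the monotone rule or the max-type rule with any memory $N$. Suppose that either

(i) the active-set model is used, with any margin; or

(ii) $\tau\equiv0$ and $\gamma<1/2$, with either model.

Then there is a solvable convex $C^2$ problem in one variable, with Lipschitz gradients, linear constraints, and MFCQ at every point, on which $d_k=1$ for all $k$ and $x_k$ converges to an infeasible point.

*Proof.* For the monotone rule, put $N=0$. Choose a positive integer power $\zeta$ of $r$ with $\zeta<\min\{1/2,1-r\}$. Set $\delta=1/r-1/(1-\zeta)>0$. Let $\nu=1$ in case (i), and $\nu=1/\gamma>2$ in case (ii). Choose
$$A>\big(\delta(1-\zeta)\zeta^N\big)^{-\nu},\qquad V=(A+2)/\rho_0.$$
Define $h(x)=|x|^\nu$ on $[-1,0]$ and $h(x)=Ax^\nu$ on $[0,1]$.

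In case (i), take
$$f_i(x)=(A+1)x/\rho_0,\qquad g_1(x)=V-x,\qquad g_2(x)=V-(A+2)x.$$
In case (ii), extend $h$ beyond $\pm1$ by its second-order Taylor polynomials. Take $f_i(x)=(x+h(x))/\rho_0$ and the single constraint $g_1(x)=V-x$. In both cases, the feasible set is $[V,\infty)$, the point $V$ is a solution, and $\psi^i_{\rho_0}-h$ is constant on $[-1,1]$.

At $x\in(-1,0)$, the pair $d=1$, $z=V-x-1$ satisfies the optimality conditions of (5), with multiplier one on $g_1$. In case (i), only $g_2$ attains $v(x)$, so $v^*=-(A+2)$. In case (ii), $v^*=-1$. In both cases, $\chi^i_{\rho_0}(x;1)=h'(x)$ and $\rho_0$ passes the test. Thus the penalty parameter stays fixed, and the shifts $\underline f_i$ cancel in (8).

We claim that the run from $x_0=-\zeta/(1-\zeta)$ is $x_k=-\zeta^{k+1}/(1-\zeta)$. The step length $\theta=\zeta^{k+1}$ leads from $x_k$ to $x_{k+1}$. It is accepted because $\gamma\nu\le1$ gives
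$$h(x_k)+\gamma\theta h'(x_k)=|x_k|^\nu\big(1-\gamma\nu(1-\zeta)\big)\ge\zeta|x_k|^\nu\ge h(x_{k+1}).$$
Every longer trial step ends in $[\delta\zeta^{k+1},1)$. There,
$$h\ge A(\delta\zeta^{k+1})^\nu>\Big(\frac{\zeta^{k+1-N}}{1-\zeta}\Big)^\nu\ge\max_{0\le j\le\min\{k,N\}}h(x_{k-j}),$$
so that step is rejected. Hence $x_k\to0$, while $v(0)=V>0$. □

**Remark 4.** Weakly and strongly critical points in the sense of [1, 16] are feasible by definition. Proposition 1 therefore shows that [16, Theorem 2], and by case (i) also [1, Theorem 2], do not hold as stated. In case (i), estimate (12) fails for the active-set model. In case (ii), the predicted decrease tends to zero while $\|d_k\|$ does not.

## 6 Conclusion

We determined the worst-case complexity, under (A1)–(A2) with a sufficiently large constant, of a family of penalty SQP methods for constrained MOPs. With the full model and the margin $\rho^a/2$, the exponent is $2+a$ for monotone and average-type line searches and $2+2a$ for the max-type line search. The gap appears with memory one, and the further dependence on the memory is linear for $N\le1/\varepsilon$.

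The zero margin of NMOSQP admits no uniform iteration bound. Its update formula, however, already produces the margin $1/2$ whenever it is applied. Using that margin in the test as well, together with the full model, gives $O(N\varepsilon^{-2}\log(1/\varepsilon))$ iterations and requires no additional function or gradient evaluations. We have not decided whether the logarithmic factor in this last bound is necessary.

## References

[1] Ansary, M.A.T. and Panda, G. A sequential quadratic programming method for constrained multi-objective optimization problems, J. Appl. Math. Comput. 64 (2020), 379–397. Numbering as in arXiv:1812.03768.

[2] Azagra, D., Le Gruyer, E. and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018), 3003–3032.

[3] Burke, J.V., Curtis, F.E. and Wang, H. A sequential quadratic optimization algorithm with rapid infeasibility detection, SIAM J. Optim. 24(2) (2014), 839–872.

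[4] Byrd, R.H., Nocedal, J. and Waltz, R.A. Steering exact penalty methods for nonlinear programming, Optim. Methods Softw. 23(2) (2008), 197–213. (An earlier use of a descent margin that does not vanish with the penalty parameter.)

[5] Cartis, C., Gould, N.I.M. and Toint, Ph.L. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20(6) (2010), 2833–2852.

[6] Cartis, C., Gould, N.I.M. and Toint, Ph.L. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming, SIAM J. Optim. 21(4) (2011), 1721–1739.

[7] Cartis, C., Sampaio, Ph.R. and Toint, Ph.L. Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization, Optimization, 64(5) (2015), 1349–1361.

[8] Curtis, F.E., O'Neill, M.J. and Robinson, D.P. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization, Math. Program. 205 (2024), 431–483.

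[9] Ding, A., Tran, T.H. and Vicente, L.N. Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization, arXiv:2609.11567 (2026).

[10] Facchinei, F., Kungurtsev, V., Lampariello, L. and Scutari, G. Ghost penalties in nonconvex constrained optimization: Diminishing stepsizes and iteration complexity, Math. Oper. Res. 46(2) (2021), 595–627.

[11] Fliege, J., Vaz, A.I.F. and Vicente, L.N. Complexity of gradient descent for multiobjective optimization, Optim. Methods Softw. 34(5) (2019), 949–959.

[12] Grapiglia, G.N. and Sachs, E.W. On the worst-case evaluation complexity of non-monotone line search algorithms, Comput. Optim. Appl. 68(3) (2017), 555–577.

[13] Grippo, L., Lampariello, F. and Lucidi, S. A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986), 707–716.

[14] Mita, K., Fukuda, E.H. and Yamashita, N. Nonmonotone line searches for unconstrained multiobjective optimization problems, J. Global Optim. 75 (2019), 63–90.

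[15] Pinheiro, M.E. and Grapiglia, G.N. Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints, Comput. Appl. Math. 44 (2025), 56.

[16] Rashidi, M. and Khorram, E. A nonmonotone line search method for solving constrained multiobjective optimization problems, Iran. J. Numer. Anal. Optim. 16(2) (2026), 563–589.

[17] Rashidi, M., Khorram, E. and Soleimani-Damaneh, M. An exact penalty method with nonmonotone line search and rapid infeasibility detection for constrained multiobjective optimization: Application in supervised machine learning, Comput. Oper. Res. 188 (2026), 107351.

[18] Topkis, D.M. and Veinott, A.F., Jr. On the convergence of some feasible direction algorithms for nonlinear programming, SIAM J. Control, 5 (1967), 268–279.

[19] Wells, J.C. Differentiable functions on Banach spaces with Lipschitz derivatives, J. Differential Geom. 8 (1973), 135–152.

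[20] Zhang, H. and Hager, W.W. A nonmonotone line search technique and its application to unconstrained optimization, SIAM J. Optim. 14(4) (2004), 1043–1056.
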